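# A Multilevel Inexact Uzawa Algorithm for Symmetric Generalized Saddle-Point Problems and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products and preconditioner actions are needed to solve a symmetric generalized saddle-point system with a positive definite leading block and two given symmetric positive definite preconditioners. To each problem we attach a number $T$, defined by a semidefinite program that compares the Schur complements of shifted leading blocks. Up to constants, $T$ lies between the sum and the product of the standard inner and outer conjugate gradient bounds. In exact arithmetic, a multilevel inexact Uzawa algorithm reduces the error by a factor $\varepsilon$ in $O(T\log^3T\log(1/\varepsilon))$ operations. A randomized procedure finds its parameters at cost $T$ times a polylogarithmic factor. It needs only spectral bounds for the preconditioned leading block and a crude bound on the condition number of the second preconditioner. Conversely, for small $\varepsilon$, every algorithm, randomized or not, needs $\Omega(T\log(1/\varepsilon))$ operations on some problem that satisfies the same Schur complement inequalities up to a polylogarithmic factor. We also determine, up to constants, the worst-case benefit of a preconditioner that is good on the range of the constraint matrix.

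## 1 Introduction

This paper concerns the work needed to solve
$$
\begin{pmatrix}A&B\\ B^t&-D\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$
Here $B$ is $n\times m$, $D$ is symmetric positive semi-definite, and both $A$ and $S=B^tA^{-1}B+D$ are symmetric positive definite (spd). Two spd preconditioners $\hat A$ and $\hat S$ are given. We scale $\hat A$ so that
$$
\lambda\hat A\le A\le \hat A, \tag{1.2}
$$
and we assume that $\lambda$ is known.

An *operation* is the product of a vector with one of $A$, $B$, $B^t$, $D$, $\hat A^{-1}$, $\hat S^{-1}$. We count only operations, and arithmetic is exact. The error of an approximation $(\bar x,\bar y)$ is
$$
\mathcal E=\big(|x-\bar x|_A^2+|y-\bar y|_S^2\big)^{1/2},
$$
and $\mathcal E_0$ is the error of $(0,0)$.

Inexact Uzawa methods [2, 4, 7, 9] have the form
$$
x_{i+1}=x_i+R_A(f-Ax_i-By_i),\qquad y_{i+1}=y_i+R_S(B^tx_{i+1}-Dy_i-g), \tag{1.3}
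$$
where $R_A$ and $R_S$ approximate $A^{-1}$ and $S^{-1}$. Their cost is usually expressed through
$$
\kappa_1=1/\lambda,\qquad \kappa_S=\operatorname{cond}(\hat S^{-1}S),\qquad \kappa_2=\operatorname{cond}(\hat S^{-1}H),\qquad H=B^t\hat A^{-1}B+D .
$$
Nesting an iteration for $A$ inside one for $S$ costs $O(\sqrt{\kappa_1\kappa_S})$ operations per digit. Eigenvalue bounds for suitably scaled block preconditioners [3, 16] lead to $O(\sqrt{\kappa_1\kappa_2})$. The latter order is optimal for linear-span methods when only $\kappa_1$ and $\kappa_2$ are known [15, 17, 18].

Often more is known. Ito, Xiang and Zou [11, Lemma 2.3] use a bound for $B^t\hat A^{-1}B$ in terms of $D$. They also point out [11, Remark 3.2] that their estimates improve if one uses the conditioning of $\hat A$ on the range of $B$:
$$
\gamma_1B^t\hat A^{-1}B\le B^tA^{-1}B\le\gamma_2B^t\hat A^{-1}B,\qquad \kappa_3=\gamma_2/\gamma_1 . \tag{1.4}
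$$
Inner iterations on $H$ are used in [10, 11] when $\hat S$ is poor. This raises a general question. What is the best possible use of inequalities of this kind, and when must the inner and outer iteration counts multiply?

We answer it, up to a factor of lower order, for all inequalities between nonnegative combinations of $\hat S$, $D$, $B^t\hat A^{-1}B$ and the matrices
$$
H(u)=B^t(A+u\hat A)^{-1}B,\qquad u\ge0 .
$$
The answer is a single number $T$, defined in Section 2.

* A multilevel choice of $R_S$ in (1.3) needs $O(T\log^3T)$ operations per digit (Theorem 3.1).
* Its parameters can be computed, with high probability, without any estimate of the spectra of $\hat S^{-1}S$ or $\hat S^{-1}H$. The dimension $m$ and a bound on $\operatorname{cond}(\hat S)$ enter the setup cost polylogarithmically (Theorem 4.1).
* Consider the problems that satisfy the same inequalities up to a factor $O(\log^2(2\kappa_1))$. On this class, every algorithm needs $\Omega(T)$ operations per digit at high accuracy, and $T^{1+o(1)}$ suffice (Theorem 5.1 and Corollary 5.1).

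Section 6 treats (1.4) without logarithmic losses. It also gives an interface problem with $T\asymp h^{-1}$, for which the three bounds based on the condition numbers above are of order at least $h^{-3/2}$.

Several ingredients are borrowed. The recursion in Algorithm 1 is the polynomially stabilized W-cycle of Axelsson and Vassilevski [1]. Chains of shifts of a single matrix are used in [13], and semidefinite programming is used to find preconditioners in [12]. The treatment of randomized algorithms follows the block Krylov reduction of [5]; see [6] for lower bounds on unstructured linear systems. We are not aware of earlier work that contains the number $T$, or the conversion of its dual program into a hard saddle-point problem.

The main notation is collected below. The letters $c$ and $C$ denote positive absolute constants.

| Symbol | Meaning |
|---|---|
| $J$ | least positive integer with $4^{-J}\le\lambda$, so $\kappa_1\le4^J\le4\kappa_1$ |
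| $u_j$, $H_j$ | $u_j=4^{-j}$, $H_j=H(u_j)$ |
| $s_-$, $s_+$ | extreme eigenvalues of $\hat S^{-1}S$ |
| $\mathcal C_j$, $T$ | see (2.1) and (2.2) |
| $X[F]$ | $\operatorname{tr}(XF)$ |

## 2 Basic formulation

A *Schur form* is a finite nonnegative combination of $\hat S$, $D$, $B^t\hat A^{-1}B$ and matrices $H(u)$. In particular, $S=H(0)+D$ and $H$ are Schur forms. An approximate product with $H_j$ costs about $2^j$ operations, so we arrange the forms in cones of increasing cost:
$$
\mathcal C_0=\operatorname{cone}\{\hat S\},\qquad \mathcal C_j=\operatorname{cone}\{\hat S,D,H_1,\dots,H_j\}\quad(1\le j\le J). \tag{2.1}
$$
We set $\mathcal C_j=\mathcal C_J$ for $j>J$.

A *chain with bound $t$* is a sequence $U_j\in\mathcal C_j$, $0\le j\le J$, such that
$$
U_0\ge U_1\ge\dots\ge U_J\ge S,\qquad U_j\le 4^{-j}t^2S\quad(0\le j\le J). \tag{2.2}
$$
Thus a majorant that costs $2^j$ may overestimate $S$ by the factor $(t/2^j)^2$. We define **$T$ to be the least bound of any chain**. Finding $T^2$ is a semidefinite program in $O(J^2)$ scalar unknowns. The minimum is attained, since for bounded $t$ the coefficients of all nonzero generators are bounded.

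**Lemma 2.1.** *We have $T^2\ge\max\{4^J,\kappa_S\}$, and*

1. $T^2\le4\kappa_1\kappa_S$;
2. $T^2\le8\kappa_1\kappa_2$;
3. $T^2\le20\kappa_3\max\{\kappa_1,\kappa_S\}$;
4. $T^2\le4\kappa_1+\kappa_S+\varrho/s_-$ *whenever* $B^tA^{-1}\hat AA^{-1}B\le\varrho\hat S$.

*Proof.* The lower bounds are the cases $j=J$ and $j=0$ of (2.2). For each upper bound we give a chain, with $j\ge1$ below.

For 1, take $U_0=U_j=s_+\hat S$.

For 2, let $h_+$ be the largest eigenvalue of $\hat S^{-1}H$. Take $U_0=2\cdot4^Jh_+\hat S$ and $U_j=2\cdot4^{J-j}H_j+D$. Then (2.2) follows from $H_1\le4B^t\hat A^{-1}B$, $H_{j+1}\le4H_j$, $H(0)\le2H_J$ and $H\le S$.

For 3, take $U_0=5\kappa_3s_+\hat S$ and $U_j=\frac54\gamma_2H_1+D$. Since $\frac45B^t\hat A^{-1}B\le H_1\le4B^t\hat A^{-1}B$, we have $S\le U_j\le5\kappa_3S$.

For 4, the resolvent identity gives $H(v)-H(u)\le(u-v)\varrho\hat S$ for $0\le v\le u$. Take $U_0=(s_++\varrho)\hat S$ and $U_j=H_j+D+u_j\varrho\hat S$. □

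No lower bound can hold for one fixed system, because an algorithm could store its solution. We therefore compare problems that share their inequalities.

Let $\mathcal P=(A,B,D,\hat A,\hat S)$, and let $\mathcal P'$ be a second problem, possibly of another size. For a Schur form $U$ of $\mathcal P$, write $U'$ for the combination with the same coefficients and shifts in $\mathcal P'$. We call $\mathcal P'$ *$\Lambda$-similar* to $\mathcal P$ if $\lambda\hat A'\le A'\le3\hat A'$ and
$$
U\le V\quad\Longrightarrow\quad U'\le\Lambda V'\qquad\text{for all Schur forms }U,V. \tag{2.3}
$$

**Lemma 2.2.** *Let $\Lambda\ge2$. There are coefficients that define, for every $\Lambda$-similar problem, a chain with bound $\Lambda\exp(C\sqrt{J\log\Lambda})\,T$.*

*Proof.* Let $(U_j)$ be an optimal chain for $\mathcal P$. For an integer $q\ge1$ put
$$
V_j=\Lambda^{1+\lfloor J/q\rfloor-\lfloor j/q\rfloor}\,U'_{q\lfloor j/q\rfloor}.
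$$
By (2.3), the $V_j$ decrease, $V_J\ge S'$, and $V_j\le\Lambda^{2+J/q}4^{q-j}T^2S'$. Take $q=\lceil\sqrt{J\log\Lambda}\,\rceil$. □

## 3 The algorithm and its convergence analysis

This section uses only $\lambda\hat A\le A\le3\hat A$, so it also applies to similar problems.

We recall a standard consequence of Chebyshev approximation. For $0<a<b$ and $0<\eta<1$, there is a polynomial $q$ with
$$
1\le zq(z)\le1+\eta\quad\text{on }[a,b],\qquad \deg q=O\big(\sqrt{b/a}\,\log(2/\eta)\big). \tag{3.1}
$$

Fix an integer $L\ge J$. Polynomials in $\hat A^{-1}A$ then give symmetric matrices $R_A$ and $\tilde H_j$ with
$$
A^{-1}\le R_A\le1.003\,A^{-1},\qquad H_j\le\tilde H_j\le\Big(1+\frac1{4L}\Big)H_j .
$$
They cost $O(2^J)$ and $O(2^j\log 2L)$ operations to apply. Put $\tilde S=B^tR_AB+D$, so that $S\le\tilde S\le1.003S$. For $U\in\mathcal C_J$, let $\tilde U$ be the same combination with each $H_j$ replaced by $\tilde H_j$.

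The parameters of the algorithm are the coefficients of forms $U_j\in\mathcal C_j$, $0\le j\le L$, with $U_0\ne0$. Define
$$
P_0=U_0,\qquad P_j=\tfrac14P_{j-1}+\tfrac34U_j .
$$
We call the parameters *admissible* if
$$
\tilde P_j\le\Big(1+\frac1L\Big)\tilde P_{j-1}\quad(1\le j\le L),\qquad \tilde S\le4\tilde P_L,\qquad \tilde P_L\le6L\tilde S. \tag{3.2}
$$

> **Algorithm 1. Multilevel inexact Uzawa algorithm.**
>
> 1. Set $M_0=\tilde P_0^{-1}$, $k_0=1$ and $b=1+1/L$. For $j=1,\dots,L$, set $a_j=1/(4k_{j-1})$, $k_j=(a_j+b)^2/(4a_jb)$ and
> $$M_j=\frac{4}{(a_j+b)^2}\Big[(a_j+b)M_{j-1}-M_{j-1}\tilde P_jM_{j-1}\Big].$$
> 2. Set $R_S=q(M_L\tilde S)M_L$, where $q$ is given by (3.1) for the interval $[1/(6Lk_L),4]$ and $\eta=0.003$.
> 3. Run (1.3) from $x_0=0$, $y_0=0$.

These matrices are applied recursively and are never formed. No product with $\hat S$ is needed. Every vector $z$ to which $\tilde P_j$ is applied is a combination of outputs of $\hat S^{-1}$, so $\hat Sz$ can be carried along.

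**Lemma 3.1.** *Suppose the first inequality in (3.2) holds up to index $j$. Then $M_j$ is spd, the spectrum of $M_j\tilde P_j$ lies in $[1/k_j,1]$, and $k_j\le e(j+1)$. Applying $M_j$ costs $O((j+1)2^j\log2L)$ operations.*

*Proof.* We use induction on $j$. Since $\frac14\tilde P_{j-1}\le\tilde P_j\le b\tilde P_{j-1}$, the spectrum of $M_{j-1}\tilde P_j$ lies in $[a_j,b]$. The polynomial $4z(a_j+b-z)/(a_j+b)^2$ maps this interval onto $[1/k_j,1]$. This proves the spectral claim, and hence that the symmetric matrix $M_j$ is positive definite. Moreover,
$$
k_j=bk_{j-1}+\frac12+\frac{a_j}{4b}\le bk_{j-1}+1,
$$
so $k_j\le(j+1)b^j\le e(j+1)$.

One application of $M_j$ uses two of $M_{j-1}$ and one of $\tilde P_j$. The last costs $O(2^j\log2L)$, which gives the stated count. □

**Lemma 3.2.** *Take a chain with bound $t$, let $L=\lceil\log_2t\rceil$, and set $U_j=H_J+D$ for $J<j\le L$. Then $\tilde P_j\ge S/2$ for all $j$, and*
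$$
\tilde P_j\le\Big(1+\frac1{4L}\Big)\tilde P_{j-1},\qquad \tilde S\le3\tilde P_L,\qquad \tilde P_L\le\tfrac52L\tilde S. \tag{3.3}
$$
*In particular, the parameters are admissible.*

*Proof.* We have $L\ge J$ because $t\ge2^J$. Since $S/2\le H_J+D\le S$, the extended sequence still decreases. Each $P_j$ is a convex combination of $U_0,\dots,U_j$. Hence $P_j\ge U_j\ge S/2$ and $P_j\le P_{j-1}$. Also, by (2.2),
$$
P_L\le\sum_{j=0}^L4^{j-L}U_j\le(L+1)S .
$$
Now use $P_j\le\tilde P_j\le(1+\frac1{4L})P_j$ and $S\le\tilde S\le1.003S$. □

**Theorem 3.1.** *With admissible parameters, the error after $i$ steps of Algorithm 1 satisfies $\mathcal E_i\le6\cdot2^{-i}\mathcal E_0$. Each step costs $O(2^LL^2\log2L)$ operations. Consequently, given a chain with bound $t$ and $\varepsilon\le1/2$, the algorithm reaches $\mathcal E\le\varepsilon\mathcal E_0$ in*
$$
O\big(t\log^3t\,\log(1/\varepsilon)\big)
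$$
*operations. In particular, this holds with $t=T$.*

*Proof.* By (3.2) and Lemma 3.1, the spectrum of $M_L\tilde S$ lies in $[1/(6Lk_L),4]$. The polynomial in step 2 therefore has degree $O(L)$, which gives the cost. Also, the spectra of $R_AA$ and $R_SS$ lie in $[0.99,1.01]$.

Put
$$
\phi_i=|f-Ax_i-By_i|_{A^{-1}},\qquad \psi_i=|y-y_i|_S,\qquad r_i=f-Ax_{i+1}-By_i .
$$
Then $|r_i|_{A^{-1}}\le0.01\phi_i$ and
$$
y-y_{i+1}=(I-R_SS)(y-y_i)+R_SB^tA^{-1}r_i .
$$
Using $B^tA^{-1}B\le S$, we obtain
$$
\psi_{i+1}\le0.01\psi_i+0.0101\phi_i,\qquad \phi_{i+1}\le0.01\phi_i+\psi_i+\psi_{i+1}.
$$
Thus $\phi_i+4\psi_i$ is at least halved in each step. Finally, $\mathcal E_i\le\phi_i+4\psi_i\le6\mathcal E_i$ by the triangle inequality. The last statement follows from Lemma 3.2. □

## 4 Automatic choice of the parameters

The conditions (3.2) are convex in the coefficients, and the first $j$ levels provide the solver needed to test the next one. This allows a search by cutting planes.

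We use Grünbaum's theorem [8]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Theorem 4.1.** *Suppose we are given $\lambda$ in (1.2), a number $\bar\kappa\ge\operatorname{cond}(\hat S)$, and $p\in(0,1/2]$. There is a randomized procedure that, with probability at least $1-p$, finds admissible parameters with $L\le\lceil\log_2T\rceil$ in at most*
$$
C\,T\log^C(Tm\bar\kappa/p)
$$
*operations.*

*Proof.* We try $L=J,J+1,\dots$ in turn. Put $\Xi=2^Lm\bar\kappa/p$.

*Random vectors.* All random vectors have the form $\hat S^{-1}\xi$, with $\xi$ standard Gaussian. Fix a direction and an inner product whose matrix has condition number at most $C\Xi^2$. The squared cosine of the angle between a random vector and that direction is below $\Xi^{-r}$ with probability at most $\Xi^{C-r/2}$.

At depth $L$ we shall use this fact $O(rL^3\log\Xi)$ times. For a large absolute constant $r$, the probability of any exception at any depth is therefore at most $p$. Assume that none occurs.

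*Testing a candidate.* Consider the stricter conditions
$$
\tilde P_j\le\Big(1+\frac1{2L}\Big)\tilde P_{j-1},\qquad \tilde S\le3\tilde P_L,\qquad \tilde P_L\le3L\tilde S. \tag{4.1}
$$
We show how to verify (3.2), or else find a vector on which (4.1) fails.

Test the inequalities in the order listed. Each concerns the largest eigenvalue of $Y^{-1}X$, where $(X,Y)$ is successively
$$
(\tilde P_j,\tilde P_{j-1}),\qquad(\tilde S,\tilde P_L),\qquad(4\tilde P_L-\tilde S,\tilde P_L).
$$
The thresholds given by (3.2) and (4.1) differ by a factor of at least $1+1/(24L)$.

If the earlier tests were passed, then $X\ge0$, $\operatorname{cond}(Y)\le e4^L\bar\kappa$, and Lemma 3.1 provides a preconditioner for $Y$. By (3.1), we can apply a symmetric matrix $G$ with
$$
Y^{-1}\le G\le\Big(1+\frac1{100L}\Big)Y^{-1}
$$
in $O(2^LL^C)$ operations.

Run the power method for $GX$ from a random vector (cf. [14]). Let $\omega$ be its squared cosine with a leading eigenvector in the $G^{-1}$ inner product. The moments of a measure on $[0,\infty)$ are log-convex. Hence the Rayleigh quotient after $k$ steps is at least $\omega^{1/(2k+1)}$ times the largest eigenvalue.

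It follows that $k=O(L\log\Xi)$ steps produce a vector violating the inequality in (4.1) whenever the one in (3.2) is false. If the computed vector gives no violation, the test is passed. Testing one candidate costs $O(2^L\log^C\Xi)$ operations.

*Searching.* There are $d=O(L^2)$ coefficients. Draw a random vector $z$. For each generator $F$ of $\mathcal C_J$, put
$$
b_F=4^{L+1}\langle\tilde Sz,z\rangle/\langle\tilde Fz,z\rangle .
$$
A generator with $\langle\tilde Fz,z\rangle=0$ is zero and is dropped. Start from the box in which every coefficient of $F$ lies in $[0,2b_F]$.

Test the centroid of the current body, and stop if it passes. Otherwise the violating vector gives an affine inequality in the coefficients. It holds for all solutions of (4.1) and fails at the centroid, so we may cut through the centroid. (If the inequality does not involve the coefficients, (4.1) is infeasible and we increase $L$.) After $Cd\log\Xi$ cuts, increase $L$.

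Suppose the search reaches $L=\lceil\log_2T\rceil$. Apply Lemma 3.2 to an optimal chain. Its forms satisfy $U_j\le4^LS$, so their coefficients of $F$ are at most $b_F$. Furthermore,
$$
\langle\tilde Fz,z\rangle\ge\Xi^{-r}\|\tilde F\|\,|z|^2,\qquad \operatorname{cond}(S)\le\kappa_S\bar\kappa\le4^L\bar\kappa .
$$
These give $b_F\tilde F\le\Xi^CS$.

For a larger constant $C'$, increasing the coefficients by amounts up to $\Xi^{-C'}b_F$ adds at most $S/(8L)$ to each $\tilde P_j$. By Lemma 3.2, (4.1) then still holds. So the solutions of (4.1) fill at least the fraction $(2\Xi^{C'})^{-d}$ of the box.

No cut removes a solution. By Grünbaum's theorem, a candidate is accepted within $Cd\log\Xi$ cuts, provided this constant is large enough. Summing the costs over $L$ completes the proof. □

## 5 Lower bounds

In this section an algorithm is any randomized procedure that receives $f$ and $g$ and accesses the matrices through operations on vectors of its choice. We build a hard problem from the dual of (2.2).

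### 5.1 The dual program

**Lemma 5.1.** *Suppose $T^2\ge16\cdot4^J$. There are positive semi-definite matrices $X_j$ and $Z_j$, $0\le j\le J$, with the following properties, where $X_{-1}=0$, $Z=\sum_jZ_j$ and $h_j=u_jX_j[H_j]$:*
$$
X_j[F]\le X_{j-1}[F]+4^jZ_j[F]\qquad(F\in\mathcal C_j), \tag{5.1}
$$
$$
Z[S]=1,\qquad X_J[S]\ge T^2/4,\qquad h_j\le2h_i\quad(i\le j). \tag{5.2}
$$

*Proof.* Minimize $t^2$ subject to (2.2). Attach the multiplier $X_j$ to $U_j\ge U_{j+1}$, where $U_{J+1}=S$, and the multiplier $Z_j$ to $4^jU_j\le t^2S$. Large decreasing multiples of $\hat S$ satisfy these inequalities strictly when $t$ is large. Semidefinite duality therefore gives multipliers with (5.1), $Z[S]=1$ and $X_J[S]=T^2$.

Suppose first that $X_J[H(0)]\ge T^2/2$. Since $uH(u)$ increases with $u$, (5.1) gives $h_j\le h_{j-1}+Z_j[S]$. Thus $h_j\le h_i+1$ for $i\le j$. Also $h_J\ge\frac12u_JX_J[H(0)]\ge4$. Hence every $h_i$ is at least $3$, and $h_j\le2h_i$ follows.

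Otherwise $X_J[D]\ge T^2/2$, and (5.1) gives $X_0[D]\ge T^2/2-4^J\ge T^2/4$. Replace every $X_j$ by $X_0$. Then (5.1) still holds, the $h_j$ decrease, and (5.2) follows. □

### 5.2 Construction of a similar problem

A *polynomial family* is a problem with $m=1$ that depends on $\theta\in[-1,1]$. The entries of $A'$, $B'$, $D'$ are polynomials in $\theta$ of degree at most two, and the preconditioners are constant multiples of the identity.

Substituting for $\theta$ a symmetric matrix $\Theta$ with spectrum in $[-1,1]$ gives a larger problem. It is orthogonally equivalent to a direct sum of members of the family, so it inherits every inequality that holds for all $\theta$.

For $R\ge1$, we say that a function $\sigma$ has *type $R$* if
$$
\sigma(\theta)=1+\theta^2\mu(\theta^2),\qquad \mu(\tau)=r_0+\sum_i\frac{r_i}{\tau+b_i},\qquad \mu(0)=R^2, \tag{5.3}
$$
where the sum is finite, $r_0,r_i\ge0$ and $b_i\ge2/R^2$.

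**Lemma 5.2.** *If $T^2\ge16\cdot4^J$, there is a polynomial family, $CJ^2$-similar to $\mathcal P$ for every $\theta$, whose Schur complement has type $T/\sqrt8$.*

*Proof.* Take the matrices from Lemma 5.1. For $X\ge0$, let $\nu_X$ be the nonnegative measure on the spectrum of $\hat A^{-1}A$ such that
$$
X[H(u)]=\int\frac{d\nu_X(a)}{a+u}.
$$
For $1\le j\le J$ define
$$
\ell_j(u)=\int\frac{u_j}{a+u_j}\,\frac{d\nu_{X_j}(a)}{a+u}.
$$
Then $\ell_j(u)\le X_j[H(u)]$ and $\ell_j(u)\le h_j/u$.

*Step 1: a telescoping inequality.* Let $u\in\{u_1,\dots,u_J,0\}$ and $j\ge1$. We claim that
$$
X_j[H(u)]\le X_{j-1}[H(u)]+4^jZ_j[H(u)]+\ell_j(u).
$$
For $u\ge u_j$, this follows directly from (5.1). For $u<u_j$, the resolvent identity gives $X_j[H(u)]\le X_j[H_j]+\ell_j(u)$. We then apply (5.1) to $H_j$ and use $H_j\le H(u)$. Summing gives
$$
X_j[H(u)]\le X_0[H(u)]+4^jZ[H(u)]+\sum_{i=1}^j\ell_i(u). \tag{5.4}
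$$
Summing (5.1) also gives
$$
X_j[D]\le X_0[D]+4^jZ[D],\qquad X_j[\hat S]\le4^jZ[\hat S]. \tag{5.5}
$$
It follows that
$$
X_0[S]+\sum_{j=1}^J\ell_j(0)\ge X_J[S]-4^J\ge T^2/8 .
$$
Multiply all $X_j$ by a common factor in $(0,1]$ so that the left side equals $T^2/8$. This preserves (5.4), (5.5) and $h_j\le2h_i$.

*Step 2: the family.* Put
$$
\hat A'=I,\qquad \hat S'=Z[\hat S],\qquad D'=Z[D]+\theta^2X_0[D].
$$
The matrix $A'$ is block diagonal. For each measure in the table, an atom of mass $w$ at $a$ contributes one block and the corresponding entries of $B'$.

| Measure | Block of $A'$ | Entries of $B'$ |
|---|---|---|
| $\nu_Z$ | $a$ | $\sqrt w$ |
| $\nu_{X_0}$ | $a$ | $\theta\sqrt w$ |
| $\nu_{X_j}$, $j\ge1$ | $aI_2+(\theta,2^{-j})^t(\theta,2^{-j})$ | $\big(\theta\sqrt{wu_j/(a+u_j)},\ 0\big)^t$ |

Clearly $\lambda I\le A'\le3I$. The rank-one term in a $2\times2$ block has eigenvalues $0$ and $u_j+\theta^2$. The first coordinate vector has squared component $u_j/(u_j+\theta^2)$ in its kernel.

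Set $p_0=\theta^2$ and $p_j=u_j\theta^2/(u_j+\theta^2)$ for $j\ge1$. Then
$$
H'(u)=Z[H(u)]+p_0X_0[H(u)]+\sum_{j=1}^Jp_j\ell_j(u)+\sum_{j=1}^J(\theta^2-p_j)\,\ell_j(u+u_j+\theta^2). \tag{5.6}
$$
Inverting the blocks at $u=0$ gives $S'=1+\theta^2\mu(\theta^2)$, where
$$
\mu(\tau)=X_0[S]+\sum_{j=1}^J\int\frac{u_j\,d\nu_{X_j}(a)}{a(a+u_j+\tau)} .
$$
Here $\mu(0)=T^2/8$ and $a+u_j\ge\lambda\ge16/T^2$. So $S'$ has the stated type.

*Step 3: similarity.* Put $W=Z+\sum_{j=0}^Jp_jX_j\ge0$. We show that
$$
\frac{W[F]}{J+2}\le F'\le17J\,W[F]\qquad\text{for }F\in\{\hat S,D,H_1,\dots,H_J\}. \tag{5.7}
$$

The $p_j$ decrease and satisfy $p_j\le\min\{\theta^2,4^{-j}\}$. Multiplying (5.4) or (5.5) by $p_j$ therefore gives $p_jX_j[F]\le F'$. Also $Z[F]\le F'$. This proves the left inequality.

The right inequality is immediate for $\hat S$ and $D$. For $F=H(u)$, the first three terms of (5.6) add up to at most $W[H(u)]$.

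Consider the $j$-th term of the last sum in (5.6). Let $i$ be the largest index in $\{0,\dots,j\}$ with $u_i\ge\theta^2$. Then $p_i\ge\theta^2/2$ and $u_i\le4(u_j+\theta^2)$. The term is at most
$$
\frac{\theta^2h_j}{u+u_j+\theta^2}\le\frac{16\,p_ih_i}{u+u_i}\le16\,p_iX_i[H(u)]\le16\,W[H(u)].
$$
The middle step uses $u_i(a+u)\le(a+u_i)(u+u_i)$. This proves (5.7).

On $[\lambda,3]$, each of the functions $1$ and $1/(a+u)$, $u\ge0$, agrees within a factor $13$ with a multiple of some $1/(a+u_j)$, $1\le j\le J$. Hence (5.7) extends, with larger absolute constants, to every Schur form. If $U\le V$, then $W[U]\le W[V]$, and so $U'\le CJ^2V'$. □

### 5.3 Hardness of the family

**Lemma 5.3.** *Let $\sigma$ have type $R$. In $L^2\big(d\theta/(\pi\sqrt{1-\theta^2})\big)$, the distance from $1/\sigma$ to the polynomials of degree at most $k$ is at least $e^{-(k+2)/R}/(4R)$.*

*Proof.* The rational function $\varphi(\tau)=1+\tau\mu(\tau)$ maps the upper half-plane into itself and is at least $1$ on $[0,\infty)$. Its zeros are therefore negative and simple, and
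$$
\frac1{\sigma(\theta)}=c_0+\sum_i\frac{\rho_i}{\theta^2+\eta_i^2},\qquad \rho_i>0 .
$$

On $[-R^{-2},0]$, (5.3) gives $R^2\le\mu\le2R^2$ and $0\le\tau\mu'\le\mu$. Hence $\varphi$ has a zero $-\eta_1^2$ with $1/(2R^2)\le\eta_1^2\le1/R^2$. At this zero $\mu=\eta_1^{-2}$, so
$$
\rho_1=1/\varphi'(-\eta_1^2)\ge\eta_1^2/2 .
$$

Choose $l$ with $k<2l\le k+2$. The polynomial $\cos(2l\arccos\theta)$ has norm at most one and is orthogonal to all polynomials of degree at most $k$. Its inner product with $1/(\theta^2+\eta^2)$ is
$$
(-1)^l\,\frac{(\sqrt{1+\eta^2}-\eta)^{2l}}{\eta\sqrt{1+\eta^2}} .
$$
All poles thus contribute with the same sign. Keep only the first, and use $\sqrt{1+\eta^2}-\eta\ge e^{-\eta}$. □

**Lemma 5.4.** *Fix a polynomial family and a function $\sigma$ of type $R$. Consider an algorithm that receives a unit vector $v$, performs at most $N$ operations on the problem obtained by substituting $\Theta$, and returns a vector $z$. There are $\Theta$ and $v$ such that, with probability at least $1/2$,*
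$$
|z-\sigma(\Theta)^{-1}v|\ge\frac1{8R}\,e^{-(2N+2)/R}.
$$

*Proof.* Let $w$ be the order of $A'(\theta)$. An operation can be simulated by two rounds, each of which multiplies at most $w$ vectors by $\Theta$. Thus there are $k=2N$ rounds.

Let $\Theta_0$ be the diagonal matrix of $n_0$ Chebyshev nodes, and let $v_0=n_0^{-1/2}(1,\dots,1)^t$. Put
$$
\mathcal K=\{q(\Theta_0)v_0:\deg q\le k\},\qquad \Delta=\operatorname{dist}\big(\sigma(\Theta_0)^{-1}v_0,\mathcal K\big).
$$
As $n_0\to\infty$, $\Delta$ tends to the distance in Lemma 5.3. Fix $n_0$ so that $\Delta$ is at least three quarters of the bound there.

For a large integer $M$, set $\bar\Theta=\Theta_0\otimes I_M$ and $\bar v=v_0\otimes e_1$. Take
$$
\Theta=Q^t\bar\Theta Q,\qquad v=Q^t\bar v,
$$
where $Q$ is a Haar-distributed orthogonal matrix.

We reveal $Q$ gradually. At each stage $Q^t$ is known on a subspace $\mathcal V$, initially $\operatorname{span}\bar v$. Conditionally on what is known, $Q$ is a uniformly random isometry from $(Q^t\mathcal V)^\perp$ onto $\mathcal V^\perp$.

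The images under $Q$ of the next queries therefore lie in the sum $\mathcal V'$ of $\mathcal V$ and a uniformly random $w$-dimensional subspace of $\mathcal V^\perp$. We may realize $\mathcal V'$ by adjoining $w$ independent Gaussian vectors to $\mathcal V$. Revealing $Q^t$ on $\mathcal V'+\bar\Theta\mathcal V'$ determines the answers, and this space becomes the new $\mathcal V$. The output $z$ is treated as one last query, which is not answered.

Regard the Gaussian vectors as $n_0\times M$ matrices, and let $\mathcal G\subset\mathbb R^M$ be the span of their rows. The space $\mathbb R^{n_0}\otimes\mathcal G$ contains them and is invariant under $\bar\Theta$. Hence
$$
Qz\in\mathcal K\otimes e_1+\mathbb R^{n_0}\otimes\mathcal G .
$$
The dimension of $\mathcal G$ is bounded independently of $M$. So the normalized projection $e'$ of $e_1$ onto $\mathcal G^\perp$ satisfies $\langle e',e_1\rangle\to1$ in probability as $M\to\infty$.

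Let $z_0$ be the normalized projection of $\sigma(\Theta_0)^{-1}v_0$ onto $\mathcal K^\perp$. The unit vector $z_0\otimes e'$ is orthogonal to $Qz$, and its inner product with $Q\sigma(\Theta)^{-1}v$ is $\Delta\langle e',e_1\rangle$. For large $M$, the claimed bound thus holds with probability at least $1/2$ over $Q$ and the algorithm's randomness. Averaging gives a fixed $Q$. □

**Theorem 5.1.** *Let $\mathcal P$ satisfy (1.2). For every $N$, and every algorithm that uses at most $N$ operations, there are a problem $CJ^2$-similar to $\mathcal P$ and a right-hand side for which, with probability at least $1/2$,*
$$
\mathcal E\ge\frac cT\,e^{-CN/T}\,\mathcal E_0 .
$$

*Proof.* Suppose $T^2\ge16\cdot4^J$. Use the family of Lemma 5.2 with $f=0$ and $g=-v$. The solution has $y=S'(\Theta)^{-1}v$. Since $S'\ge1$, we have $\mathcal E\ge|y-\bar y|$ and $\mathcal E_0^2\le2|y|_{S'}^2\le2$. Apply Lemma 5.4 with $R=T/\sqrt8$.

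Otherwise $R=\lambda^{-1/2}$ satisfies $T/8\le R\le T$. Choose any $Z\ge0$ with $Z[S]=1$, and carry out Step 2 of Lemma 5.2 with all $X_j=0$. Append to $A'$ the block $\lambda+\theta^2$, with zero entry in $B'$. Then $U'=Z[U]$ for every Schur form, so this family is $1$-similar to $\mathcal P$.

Let $f=\lambda v$ in the appended block, and let the rest of the right-hand side vanish. The only nonzero block of the solution is $\sigma(\Theta)^{-1}v$, where $\sigma=1+\theta^2/\lambda$ has type $R$. We have $\mathcal E_0^2\le\lambda$, while $\mathcal E^2$ is at least $\lambda$ times the squared Euclidean error in that block. Lemma 5.4 applies again. □

**Corollary 5.1.** *Let $\varepsilon\le cT^{-2}$. Let $N_*$ be the least number of operations with which some algorithm reaches $\mathcal E\le\varepsilon\mathcal E_0$, with probability at least $2/3$, on all problems $CJ^2$-similar to $\mathcal P$. Then*
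$$
c\,T\log(1/\varepsilon)\le N_*\le C\,T^{1+o(1)}\log(1/\varepsilon),
$$
*where $o(1)\to0$ as $T\to\infty$, uniformly in $\mathcal P$.*

*Proof.* The lower bound follows from Theorem 5.1. For the upper bound, combine Lemma 2.2 with Theorem 3.1, and use $J\le\log_2T$. □

**Remark 5.1.** The dimension of the hard problem grows with $N$. The lower bound concerns information of the form (2.3). Other structure, such as exact commutation relations or a small number of distinct eigenvalues, may allow faster methods. We do not know whether $CJ^2$ can be replaced by a constant.

## 6 Applications

Our first application settles the worst-case value of the range condition (1.4), without logarithmic losses.

**Theorem 6.1.** *Let $K_1\ge K_3\ge8$ and $K_S\ge8$, and put*
$$
K=\min\{K_3,K_S\}\,(K_1+K_S).
$$
*Consider the problems with $\kappa_1\le K_1$, $\kappa_3\le K_3$ and $\kappa_S\le K_S$, the corresponding spectral bounds being known. For $\varepsilon\le c/K$, the worst-case number of operations needed to reach $\mathcal E\le\varepsilon\mathcal E_0$ is $\Theta(\sqrt K\log(1/\varepsilon))$. The lower bound holds for randomized algorithms and already for $D=0$.*

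*Proof.* By the proof of Theorem 3.1, the upper bound only requires a symmetric $R_S$ that is accurate to one percent and costs $O(\sqrt K)$.

If $K_S\le K_3$, apply (3.1) to $\hat S^{-1}\tilde S$, at cost $O(\sqrt{K_1K_S})$. Otherwise put $G=\gamma_1B^t\hat A^{-1}B+D+s_-\hat S$. Then
$$
s_-\hat S\le G\le2s_+\hat S,\qquad G/2\le S\le K_3G .
$$
By (3.1), we can approximate $G^{-1}$ within a factor of two at cost $O(\sqrt{K_S})$. Using this as a preconditioner for $\tilde S$ in (3.1) gives $R_S$ at cost $O(\sqrt{K_3}(\sqrt{K_1}+\sqrt{K_S}))$.

For the lower bound, put $a=\min\{K_3,K_S\}/4$, $b=K_S/4$ and $\delta=2/K_1$. Take $\hat A'=2I$, $\hat S'=1$, $D'=0$ and
$$
A'=\operatorname{diag}\big(1,\ 1,\ a^{-1}+\theta^2,\ \delta+\theta^2\big),\qquad B'=\big(1,\ \sqrt b\,\theta,\ \sqrt b\,\theta,\ \sqrt a\,\theta\big)^t .
$$
Then $\delta I\le A'\le2I$ and
$$
S'=1+\theta^2\Big(b+\frac b{a^{-1}+\theta^2}+\frac a{\delta+\theta^2}\Big).
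$$
We have $1\le S'\le4b$ and $\frac12B'^tB'\le S'\le2aB'^tB'$, so the family belongs to the class. The function $S'$ has type $R$ with $R^2=b+ab+a/\delta\asymp K$. Conclude by Lemma 5.4, as in Theorem 5.1. □

Thus a bounded $\kappa_3$ makes the inner and outer counts add. The counts can also add when $\kappa_3$ is large, as the next example shows.

Consider a constraint on the tangential derivative along an interface. On a periodic square grid of mesh size $h$, let $\Delta_h$ be the five-point matrix with diagonal entries $4$. Take $\hat A=I$, $\hat S=I$, $D=0$ and
$$
A=\tfrac19(\Delta_h+h^2I),\qquad (B^tx)_i=(1+h)x_{i,0}-x_{i+1,0}.
$$
Put $\omega_k^2=h^2+4\sin^2(\pi kh)$, so that $h\le\omega_k\le3$. The Fourier transform along the interface diagonalizes $B^tB$, with eigenvalues of order $\omega_k^2$. For $r=1,2$, it also diagonalizes $B^tA^{-r}B$, with eigenvalues of order
$$
\omega_k^2\;h\sum_{l=0}^{1/h-1}\big(\omega_k^2+4\sin^2(\pi lh)\big)^{-r}\asymp\omega_k^{3-2r}.
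$$
Hence
$$
\kappa_1\asymp\kappa_2\asymp h^{-2},\qquad \kappa_S\asymp\kappa_3\asymp h^{-1}.
$$
The bounds $\sqrt{\kappa_1\kappa_S}$ and $\sqrt{\kappa_1\kappa_2}$, and the bound of Theorem 6.1, are all of order at least $h^{-3/2}$.

On the other hand, $s_-\asymp h$, and part 4 of Lemma 2.1 applies with $\varrho\asymp h^{-1}$. Therefore $T\asymp h^{-1}$. Algorithm 1 needs $O(h^{-1}\log^3(1/h))$ operations per digit. Up to the logarithms, this is the conjugate gradient bound for the block $A$ alone.

The example serves to separate the bounds. We have not optimized the constants, studied rounding errors, or tested the algorithm numerically.
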